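# Estimating heritability from GWAS t-statistics alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of heritability from genome-wide association study (GWAS) summary statistics rely on an external estimate of linkage disequilibrium (LD). This article asks how well one can do with the $t$-statistics and nothing else. We consider a Gaussian linear model with $m$ markers and $n$ subjects, where $\sqrt m\le n\le m$. The unknown LD matrix has bounded spectrum and links only neighbouring windows of $q\le m^{1/3}$ markers. The effects are fixed, diffuse and not aligned with LD.

We show that the variance and skewness of local sums of chi-squared statistics can replace the LD factor in the GWAS heritability (GWASH) estimator. The resulting estimator has error $O\{\sqrt m/n+q(n/m)^2\}$. When $\sqrt m\ll n\ll m^{5/6}q^{-1/3}$, it has the same normal limit as GWASH with known LD. The rate is minimax optimal for fixed $q$, and optimal within a factor $\log m$ for growing $q$. Hence the minimax risk is not monotone in the sample size. For fixed $q$ it falls to order $m^{-1/3}$ at $n=m^{5/6}$, then rises to a constant at $n=m$. For fixed $q$ and independent Gaussian effects, the same rate holds up to an arbitrarily small power of $m$.

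## 1 Introduction

Most GWAS release one test statistic per marker and withhold the subject-level data. Schwartzman, Schork, Zablocki and Thompson [12] showed that heritability can be recovered from such a release by the GWASH estimator
$$\hat h^2=\frac{m}{n\hat\mu_2}(s^2-1).\tag{1}$$
Here $s^2$ is the mean squared association score, and $\hat\mu_2$ estimates the second spectral moment $\mu_2$ of the LD matrix. All of LD enters through this one number. They observe that $\hat\mu_2$ is not available from summary statistics [12, Sec. 5.1] and take it from a reference panel, which must represent the study population.

Since only one number is missing, it is natural to ask whether the scores contain it. They are correlated through the same LD matrix, so their sampling noise resembles a reference panel with a single member. This noise is observed only after the genetic signal has been added to it, and the signal is also correlated through LD. The question is how far the two can be separated.

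In this paper we answer that question for local LD and diffuse effects, in the model of Section 2. We keep formula (1) and take, up to truncation at 1,
$$\hat\mu_2=T_2-2(s^2-1)\,T_3/T_2,\tag{2}$$
where $T_2$ and $T_3$ are second and third moments of window sums of the squared scores. The estimator needs only the $p$-values, their order along the genome, the sample size and a bound $q$ on the range of LD. Its error is at most of order
$$\frac{\sqrt m}{n}+q\Big(\frac nm\Big)^2.\tag{3}$$
The first term is the usual error of GWASH. Thus, for $\sqrt m\ll n\ll m^{5/6}q^{-1/3}$, nothing is lost to first order by having no reference panel (Theorem 1).

Formula (2) removes a bias of order $n/m$, and one might expect further terms to remove the bias of order $(n/m)^2$. This is impossible. For fixed $q$, no function of the signed $t$-statistics improves on (3), and for growing $q$ the possible gain is at most a factor $\log m$ (Theorem 2). For fixed $q$, the obstruction remains, up to a factor $m^{-\eta}$ for any $\eta>0$, even if the effects are known to be independent and Gaussian (Theorem 3). Beyond a certain size, a larger study therefore reveals less about heritability, in the minimax sense, through its $t$-statistics.

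GWASH builds on the moment estimator of Dicker [4]. Its consistency, and that of LD score regression [2], is studied in [1], and limit theorems for LD score regression appear in [8, 14]. These results use subject-level data or external LD information. The term $\sqrt m/n$ is the known limit for detecting and estimating a dense signal [7, 13].

That correlation among tests shows up in the dispersion of their statistics is a theme of Efron [5], and autocorrelations of $p$-values along the genome are used in [11] to combine tests. Yap [15] shows that unrestricted means prevent consistent variance estimation by quadratic statistics under dependence. Here the means are small and constrained, and the lower bounds cover all estimators. We know of no earlier consistency theorem or minimax rate for heritability from the $t$-statistics alone under unknown LD.

Sections 2 and 3 set up the model and recall GWASH. Section 4 studies the new estimator and Section 5 gives the lower bounds. Proofs are in the Appendix.

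## 2 GWAS

### 2.1 The polygenic model and the summary statistics

As in the theory of [4, 12], the subjects are independent and
$$y_i=\vec x_i\beta+\varepsilon_i,\qquad \vec x_i\sim N(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2),\qquad i=1,\dots,n,$$
with $\varepsilon_i$ independent of $\vec x_i$ and $\sigma^2>0$. Let $R=\mathrm{Cor}(\vec x_i)$ be the LD matrix, and let $b_j=\beta_j\{\Sigma_{jj}/\mathrm{Var}(y_i)\}^{1/2}$ be the standardized effects. The heritability and the spectral moments are
$$h^2=b^TRb,\qquad \mu_l=\mathrm{tr}(R^l)/m .$$

Let $t_j$ be the $t$-statistic from regressing the outcome on marker $j$ with an intercept. The correlation score $u_j$ is $\sqrt{n-1}$ times the corresponding sample correlation, so
$$u_j^2=\frac{(n-1)\,t_j^2}{n-2+t_j^2},\qquad s^2=\frac1m\sum_{j=1}^m u_j^2 .$$
We observe only $t=(t_1,\dots,t_m)$. Its distribution depends on the parameters only through $(R,b)$.

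### 2.2 The parameter space

Divide the markers into $K=m/q$ consecutive windows $I_1,\dots,I_K$ of length $q$. To avoid rounding, $q$ is a multiple of 4 that divides $m$. Throughout, $m$ is sufficiently large and
$$\sqrt m\le n\le m,\qquad q\le m^{1/3}.$$

**Assumption 1.** For a fixed constant $L\ge2$:

(a) $R_{ij}=0$ unless $i$ and $j$ lie in the same window or in adjacent windows, and $\|R\|\le L$;

(b) $K^{-1}\sum_k\big(K\|b_{I_k}\|^2\big)^6\le L$;

(c) $|b^TR^lb-h^2\mu_l|\le L\{n^{-1/2}+(q/m)^{1/2}\}$ for $l=2,3$.

Let $\mathcal P$ be the set of such pairs $(R,b)$ with $h^2<1$. Constants $c,C>0$ depend only on $L$ unless stated otherwise.

Condition (a) covers every LD matrix of bandwidth $q$ with bounded spectrum, and requires no stationarity. Condition (b) says that the effects are spread over the genome. Condition (c) says that they are not aligned with LD. It is implied by the corresponding condition in [12, Assumption 1], applied to the standardized model.

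## 3 The GWASH estimator

Write $\theta=nh^2/m$. The scores behave approximately like a $N(\sqrt n\,Rb,\,R)$ vector. By (c), this gives
$$E(s^2-1)\approx\theta\mu_2,\tag{4}$$
which motivates (1). We write $\hat h^2_{\rm GWASH}$ for (1) computed with the true $\mu_2$. The asymptotic variance given in [12] is
$$\frac2n\Big(\frac{m}{n\mu_2}+\frac{2\mu_3}{\mu_2^2}h^2-h^4\Big).$$
When $n\ll m$, its leading term is $2m/(n^2\mu_2)$.

## 4 The self-calibrated estimator

### 4.1 Window sums

Let $Y_k=\sum_{j\in I_k}(u_j^2-1)$ be the excess chi-squared in window $k$, with $Y_{K+1}=0$. Define
$$T_1=\frac1m\sum_kY_k=s^2-1,\qquad T_2=\frac1{2m}\sum_k\big(Y_k^2+2Y_kY_{k+1}\big),$$
$$T_3=\frac1{8m}\sum_k\big(Y_k^3+3Y_k^2Y_{k+1}+3Y_kY_{k+1}^2\big).$$
With no signal, $T_2$ estimates $\mu_2$ and $T_3$ estimates $\mu_3$. With signal, $T_2$ is inflated by about $2\theta\mu_3$. By (4), this inflation can be estimated by $2T_1T_3/T_2$.

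**Definition 1.** The self-calibrated estimator is
$$\hat h^2=\frac{m}{n\hat\mu_2}(s^2-1),\qquad \hat\mu_2=\max\Big\{1,\;T_2-\frac{2T_1T_3}{\max(T_2,1)}\Big\}.$$

It is computed in $O(m)$ operations and does not use the signs of the scores.

### 4.2 Asymptotic properties

**Theorem 1.** *Suppose Assumption 1 holds and $n\le m/\sqrt q$.*

*(i) The errors satisfy*
$$E|\hat\mu_2-\mu_2|\le C\Big\{\frac1{\sqrt n}+\sqrt{\frac qm}+q\Big(\frac nm\Big)^2\Big\},\qquad E|\hat h^2-h^2|\le C\Big\{\frac{\sqrt m}n+q\Big(\frac nm\Big)^2\Big\}.$$

*(ii) If $n/\sqrt m\to\infty$ and $n/(m^{5/6}q^{-1/3})\to0$, then $\hat h^2-\hat h^2_{\rm GWASH}=o_P(\sqrt m/n)$ and*
$$\frac{\hat h^2-h^2}{\sqrt{2m/(n^2\hat\mu_2)}}\ \xrightarrow{\,d\,}\ N(0,1).$$

In the range of part (ii), both the estimate and its confidence interval come from the $p$-values.

## 5 Limits of estimation from the t-statistics

### 5.1 Fixed effects

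Let $\mathcal R=\inf_{\tilde h^2}\sup_{\mathcal P}E|\tilde h^2-h^2|$, where the infimum is over all functions of the signed vector $t$.

**Theorem 2.** *Let $\gamma=\max(1,q/\log m)$. Then*
$$c\min\Big\{1,\frac{\sqrt m}n+\gamma\Big(\frac nm\Big)^2\Big\}\le\mathcal R\le C\min\Big\{1,\frac{\sqrt m}n+q\Big(\frac nm\Big)^2\Big\}.$$

**Corollary 1.** *For fixed $q$ and $\sqrt m\le n\le m$, we have $\mathcal R\asymp\sqrt m/n+(n/m)^2$. In this range, uniformly consistent estimation is possible if and only if $n/\sqrt m\to\infty$ and $n/m\to0$. The smallest risk is of order $m^{-1/3}$, and it is attained at $n\asymp m^{5/6}$.*

The lower bound rests on the following identity. It shows that a random direction of correlation has exactly the same effect as a random inflation of variance.

**Proposition 1.** *Let $O$ be uniform on the orthogonal group $O(k)$. Independently, let $U$ be the first coordinate of a uniform unit vector in $\mathbb R^{k+1}$. Put*
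$$Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad J=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
*For $\theta\ge0$ and $0\le\epsilon\le1$, the centered Gaussian mixtures on $\mathbb R^{2k}$ with random covariances*
$$\Omega_0=(1+\theta+\epsilon U)I\qquad\text{and}\qquad\Omega_1=(1+\theta)I+\epsilon\big(UZ+\sqrt{1-U^2}\,J\big)$$
*are the same distribution.*

The first mixture describes a window with no LD whose share of the heritability is random. The second describes a window with LD and, on average, a smaller heritability. A related example of distinct mixtures with equal fourth moments appears in [6].

### 5.2 Independent Gaussian effects

That construction lets the effect variance change along the genome, so one may suspect that a rigid model for the effects removes the difficulty. Consider the usual random-effects model
$$\Sigma=R,\qquad\beta\sim N(0,h^2I/m),\qquad\sigma^2=1-h^2,\tag{5}$$
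in which the scores have approximate covariance $R+\theta R^2$ [10]. Let $\mathcal R_G$ be the minimax risk for the parameter $h^2\in[0,1)$ of (5), based on $t$, over all $R$ satisfying Assumption 1(a).

**Theorem 3.** *Fix $q$ and $\eta>0$. With constants depending on $L$, $q$ and $\eta$,*
$$c\Big\{\frac{\sqrt m}n+m^{-\eta}\Big(\frac nm\Big)^2\Big\}\le\mathcal R_G\le C\Big\{\frac{\sqrt m}n+\Big(\frac nm\Big)^2\Big\}.$$

LD within blocks of four markers is enough for the lower bound.

## 6 Discussion

### 6.1 Why a larger sample can hurt

With subject-level data, a minimax risk cannot increase with $n$, because subjects can be discarded. To imitate a smaller study from the scores, one would have to add noise with covariance $R$, which is unknown. As $n$ grows, the signal becomes easier to detect, but it also masks the noise from which $R$ is learned. When $n$ is a fixed fraction of $m$, Theorem 2 shows that some information beyond the $t$-statistics is necessary.

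### 6.2 Scope

The results assume Gaussian predictors and no population stratification, and we have not studied finite-sample performance. The lower bounds concern the $t$-statistics of one trait in one study. They do not cover releases with further information. We do not know whether the factor $\log m$ in Theorem 2 for growing $q$, or the factor $m^{-\eta}$ in Theorem 3, can be removed.

## A Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_F$ for the Frobenius norm and TV for total variation distance. Constants may depend on a fixed $p$. We use the standard fact that the $L^p$ norm of a quadratic polynomial in Gaussian variables is at most $C_p$ times its $L^2$ norm.

### A.1 Supporting lemmas for the proof of Theorem 1

Put $\rho=Rb$, $\Gamma=R-\rho\rho^T$ and $\nu=n-2$.

**Lemma 1.** *Let $S\sim\chi_{n-1}$ and $z-S\rho\sim N(0,\Gamma)$, and let $F$ be a $\nu\times m$ matrix with independent $N(0,\Gamma)$ rows, the three being independent. Let $W_j$ be the squared norm of column $j$ of $F$. Then, jointly in distribution,*
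$$t_j=\frac{z_j}{\sqrt{W_j/\nu}},\qquad u_j^2=\frac{(n-1)z_j^2}{z_j^2+W_j},$$
*and each $z_j^2+W_j$ is $\chi^2_{n-1}$.*

*Proof.* Rescale all variables to unit variance. After centering and an orthogonal transformation, there are $n-1$ independent rows. Given $y$, the rows of $X-y\rho^T$ are independent $N(0,\Gamma)$. Rotate again so that the first axis is $y/\|y\|$. Then $S=\|y\|$, the first row of the rotated $X$ is $z^T$, and the other rows form $F$. Rotation preserves column norms. ∎

For the rest of A.1 and A.2, assume the hypotheses of Theorem 1 and set
$$\omega=\sqrt q\,n/m\le1,\qquad a=\sqrt n\,\rho,\qquad\alpha_k=\|a_{I_k}\|^2/\sqrt q,\qquad\bar\alpha_k=\alpha_k+\alpha_{k+1},$$
with $\alpha_{K+1}=0$. By (a), $\alpha_k\le L^2\omega\sum_{|l-k|\le1}K\|b_{I_l}\|^2$. Hence (b) gives
$$K^{-1}\sum_k\bar\alpha_k^{\,p}\le C\omega^p,\qquad 1\le p\le6.\tag{6}$$

With an independent $g\sim N(0,1)$, define
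$$\zeta=a+(z-S\rho)+g\rho\sim N(a,R).$$
Let $\tilde Y_k$ and $\tilde T_l$ be the statistics of Section 4.1 computed from $\zeta$ in place of $u$. Expanding $\|\zeta_{I_k}\|^2$ around $a_{I_k}$ gives
$$\|\tilde Y_k\|_p\le C\sqrt q\,(1+\alpha_k).\tag{7}$$

**Lemma 2.** *We have*
$$\|T_1-\tilde T_1\|_2\le C\Big(\frac{\sqrt n}m+\frac1n\Big),\qquad\|T_2-\tilde T_2\|_2\le\frac C{\sqrt n},\qquad\|T_3-\tilde T_3\|_2\le C\sqrt{\frac qn}.$$

*Proof.* Fix a set $I$ of markers and let $A_I=\sum_{j\in I}(1+a_j^4)$. We have $z-\zeta=\delta\rho$, where $\delta=S-\sqrt n-g$ has bounded moments. Therefore
$$\Big\|\sum_{j\in I}(z_j^2-\zeta_j^2)\Big\|_p=\big\|2\delta\rho_I^T\zeta_I+\delta^2\|\rho_I\|^2\big\|_p\le C\,\frac{1+\|a_I\|^2}{\sqrt n}.$$

Next let $V_j=W_j-\nu\Gamma_{jj}$ and
$$e_j=\frac{z_j^2+W_j}{n-1}-1=\frac{V_j+z_j^2-1-\nu\rho_j^2}{n-1}.$$
By Lemma 1, $\|e_j\|_p\le Cn^{-1/2}$ and $\|(1+e_j)^{-1}\|_p\le C$. Also $\|z_j\|_p\le C(1+|a_j|)$. Since $u_j^2=z_j^2\{1-e_j+e_j^2/(1+e_j)\}$, we obtain
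$$\Big\|u_j^2-z_j^2+\frac{z_j^2V_j}{n-1}\Big\|_p\le C\,\frac{1+a_j^4}n .$$
Given $z$, the sum $\sum_{I}z_j^2V_j$ is a centered Gaussian quadratic form. Its variance is
$$2\nu\sum_{i,j\in I}z_i^2z_j^2\Gamma_{ij}^2\le2\nu L\sum_{j\in I}z_j^4,$$
because $\sum_j\Gamma_{ij}^2\le\|\Gamma\|\Gamma_{ii}\le L$. Its $L^p$ norm is thus at most $C\sqrt{nA_I}$. Altogether,
$$\Big\|\sum_{j\in I}(u_j^2-\zeta_j^2)\Big\|_p\le C\Big\{\frac{1+\|a_I\|^2}{\sqrt n}+\sqrt{\frac{A_I}n}+\frac{A_I}n\Big\}.\tag{8}$$

For a window, $A_{I_k}\le q(1+\alpha_k^2)$. For the whole genome, it follows from (6) that $A_I\le Cm$, while $\|a\|^2\le Ln$. This proves the first claim. Since $q\le n$, (8) also gives
$$\|Y_k-\tilde Y_k\|_p\le C\sqrt{q/n}\,(1+\alpha_k)^2 .$$
Combine this with (7) and Hölder's inequality. The $k$th summand in $T_2$ changes by at most $Cqn^{-1/2}(1+\bar\alpha_k)^4$ in $L^2$, and the $k$th summand in $T_3$ by at most $Cq^{3/2}n^{-1/2}(1+\bar\alpha_k)^6$. Sum over $k$ using (6). ∎

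**Lemma 3.** *Let $\Delta=n^{-1/2}+(q/m)^{1/2}+\omega^2$. Then*
$$\Big\|T_1-\theta\mu_2-\frac{\|\zeta-a\|^2-m}{m}\Big\|_2\le\frac C{\sqrt m}\Big(\sqrt\omega+\frac{\sqrt m}n\Big),\tag{9}$$
$$\|T_2-\mu_2-2\theta\mu_3\|_2\le C\Delta,\qquad\|T_3-\mu_3\|_2\le C\sqrt q\,(\Delta+\omega).\tag{10}$$

*Proof.* We have
$$m\tilde T_1=\big(\|\zeta-a\|^2-m\big)+2a^T(\zeta-a)+n\,b^TR^2b .$$
The middle term has $L^2$ norm $O(\sqrt n)$. Condition (c), Lemma 2 and $n/m\le\omega$ now give (9).

Write $R_{kl}$ for the block of $R$ linking windows $k$ and $l$. The Gaussian cumulant formulas give $E\tilde Y_k=\sqrt q\,\alpha_k$ and
$$\mathrm{Cov}(\tilde Y_k,\tilde Y_l)=2\|R_{kl}\|_F^2+4a_{I_k}^TR_{kl}a_{I_l},$$
$$\mathrm{cum}(\tilde Y_k,\tilde Y_l,\tilde Y_r)=8\,\mathrm{tr}(R_{kl}R_{lr}R_{rk})+O\{\sqrt q(\alpha_k+\alpha_l+\alpha_r)\}.$$
The statistics $\tilde T_2$ and $\tilde T_3$ sum over all ordered pairs and triples of windows at mutual distance at most one. By (a), these include every nonzero contribution to $\mathrm{tr}R^2$, $a^TRa$ and $\mathrm{tr}R^3$. Converting cumulants to moments and using (6),
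$$E\tilde T_2=\mu_2+\frac{2n}m\,b^TR^3b+O\Big(\frac qm\sum_k\bar\alpha_k^2\Big)=\mu_2+2\theta\mu_3+O(\Delta),$$
$$E\tilde T_3=\mu_3+O\Big(\frac{q^{3/2}}m\sum_k(\bar\alpha_k+\bar\alpha_k^3)\Big)=\mu_3+O(\sqrt q\,\omega).$$
The sequence $\tilde Y_k$ is 1-dependent. Hence (6) and (7) give $\mathrm{Var}\,\tilde T_2\le Cq/m$ and $\mathrm{Var}\,\tilde T_3\le Cq^2/m$. Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 1

Since $\mathrm{Var}\|\zeta-a\|^2=2m\mu_2$, (9) gives $\|T_1-\theta\mu_2\|_2\le Cm^{-1/2}$. Let $M=\max(T_2,1)$. Because $\mu_2\ge1$, neither truncation increases the distance to $\mu_2$. Also,
$$T_1T_3-\theta\mu_3M=(T_1-\theta\mu_2)T_3+\theta\mu_2(T_3-\mu_3)+\theta\mu_3(\mu_2-M).$$
It follows that
$$|\hat\mu_2-\mu_2|\le|T_2-\mu_2-2\theta\mu_3|+C\big\{|T_1-\theta\mu_2|\,|T_3|+\theta|T_3-\mu_3|+\theta|T_2-\mu_2|\big\}.$$
Now $\theta\le\omega/\sqrt q$, and $\|T_3\|_2\le C\sqrt q$ by (10). Each term therefore has expectation $O(\Delta)$, which is the first bound in (i).

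For the second bound, write
$$\hat h^2-h^2=\frac m{n\hat\mu_2}(T_1-\theta\mu_2)+h^2\,\frac{\mu_2-\hat\mu_2}{\hat\mu_2}\tag{11}$$
and note that
$$\Delta=\frac{\sqrt m}n\Big(\sqrt{\frac nm}+\omega\Big)+\omega^2 .$$

Under the conditions of (ii), $\omega\to0$ and $\Delta=o(\sqrt m/n)$. The variable $\|\zeta-a\|^2-m$ is a sum of independent centered $\chi_1^2$ variables with weights at most $L$, and its variance is $2m\mu_2\ge2m$. Lyapunov's theorem and (9) give
$$\sqrt{m/(2\mu_2)}\,(T_1-\theta\mu_2)\xrightarrow{\,d\,}N(0,1).$$
The limit law follows from (11). Finally, $\hat h^2-\hat h^2_{\rm GWASH}=\hat h^2_{\rm GWASH}(\mu_2/\hat\mu_2-1)=O_P(\Delta)$. ∎

### A.3 Supporting lemmas for the lower bounds

Let $d$ divide $q$. A *block prior of size $d$ and level $h^2\le1/8$* is defined as follows. The matrices $R$ and $B$ are block diagonal, with i.i.d. pairs of $d\times d$ blocks $(R_\circ,B_\circ)$. Each $R_\circ$ is a correlation matrix with spectrum in $[1/2,3/2]$, and
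$$0\preceq B_\circ\preceq2h^2I,\qquad E(B_\circ\mid R_\circ)=h^2I .$$
Given these matrices, $\beta\sim N(0,B/m)$. In the rest of the Appendix, $h^2$ denotes the level and $h_b^2=b^TRb$. There are two versions:

- In the *fixed-effects version*, $b=\beta$ if $\beta^TR\beta\le1/2$, and $b=0$ otherwise.
- In the *Gaussian version*, $B=h^2I$ and $b=\beta/\sqrt V$, where $V=\beta^TR\beta+1-h^2$. This is model (5).

**Lemma 4.** *In the fixed-effects version, $E(\beta^TR\beta-h^2)^2\le Ch^4d/m$. With probability at least $1-Ch^2$, we have $b=\beta$ and $(R,b)\in\mathcal P$.*

*Proof.* For $l=1,2,3$, the variable $\beta^TR^l\beta-h^2\mu_l$ is a sum of $m/d$ i.i.d. terms. They are centered because $E(B_\circ\mid R_\circ)=h^2I$, and each has second moment at most $Ch^4d^2/m^2$. As $\mu_1=1$, this gives the first claim, and Chebyshev's inequality gives (c). Also $E(K\|\beta_{I_k}\|^2)^6\le Ch^{12}$ and $E\beta^TR\beta=h^2$. Markov's inequality gives (b) and $b=\beta$. ∎

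Given $(R,B,\beta)$, now let $\zeta\sim N(\sqrt nR\beta,R)$. Independently, let $W^0$ be the diagonal of a Wishart matrix with $\nu$ degrees of freedom and scale $R$. Put $t_j^0=\zeta_j/\sqrt{W_j^0/\nu}$. Marginally, $\zeta$ consists of $m/d$ i.i.d. blocks. Each block is a centered Gaussian mixture with random covariance
$$\Omega=R_\circ+\frac nmR_\circ B_\circ R_\circ ,$$
whose spectrum lies in $[1/2,3]$.

**Lemma 5.** *In both versions, the marginal laws satisfy*
$$\mathrm{TV}(t,t^0)\le Ch,\qquad\mathrm{TV}(t^0,\zeta)\le C\sqrt{md}/n+o(1).$$

*Proof.* If $\Gamma_1$ has spectrum in $[1/4,3]$, the Gaussian relative entropy formula and Pinsker's inequality give
$$\mathrm{TV}\{N(v_1,\Gamma_1),N(v_2,\Gamma_2)\}\le C(\|v_1-v_2\|+\|\Gamma_1-\Gamma_2\|_F).\tag{12}$$
The bound is trivial unless its right side is small.

*Step 1: the first bound.* Fix $(R,b)$ with $h_b^2\le1/2$. Then $\Gamma\succeq R/2$, since $\rho^TR^{-1}\rho=h_b^2$. In Lemma 1, realize $W^0$ as the squared column norms of $F+g\rho^T$, where $g\sim N(0,I_\nu)$ is independent. Let $\Lambda=\mathrm{diag}\{(W_j^0/W_j)^{1/2}\}$. With $F_j$ the $j$th column of $F$,
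$$|\Lambda_{jj}-1|\le\frac{\big|2\rho_jg^TF_j+\rho_j^2\|g\|^2\big|}{W_j},\qquad\text{so}\qquad E(\Lambda_{jj}-1)^2\le C\Big(\frac{\rho_j^2}n+\rho_j^4\Big).$$
Condition on $(S,F,g)$. Replacing $W$ by $W^0$ in $t$ changes its law by $\mathrm{TV}(\Lambda z,z)$, which by (12) is at most $C\{\|\Lambda-I\|_F+S\|(\Lambda-I)\rho\|\}$. The expectation of this bound is at most
$$C\Big\{\sum_j(1+n\rho_j^2)\Big(\frac{\rho_j^2}n+\rho_j^4\Big)\Big\}^{1/2}\le C\Big\{h_b+\Big(n\sum_j\rho_j^6\Big)^{1/2}\Big\}.$$
The vector $z$ is independent of $W^0$. Replacing it by a $N(\sqrt n\rho,R)$ vector costs at most $C(\|\rho\|\,E|S-\sqrt n|+\|\rho\|^2)\le Ch_b$. The combined bound holds trivially when $h_b^2>1/2$. Its prior expectation is $O(h)$, because $Eh_b^2\le Ch^2$ and $E\rho_j^6\le Ch^6/m^3$.

It remains to replace the mean $\sqrt nRb$ by $\sqrt nR\beta$. In the fixed-effects version this costs at most $P(b\ne\beta)\le2h^2$. In the Gaussian version it costs at most $C\sqrt n\,E(|V-1|\,\|\beta\|)\le Ch^3$, since $E(V-1)^2\le Ch^4/m$.

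*Step 2: the second bound.* Condition on $(R,B)$, so that the blocks are independent. One block of $t^0$ is $(I+H)^{-1}\zeta_\circ$, where $\zeta_\circ\sim N(0,\Omega)$ is independent of $H=\mathrm{diag}\{(W_j^0/\nu)^{1/2}-1\}$. Given $H$, its density $\ell_H$ relative to $N(0,\Omega)$ satisfies
$$\log\ell_H(x)=\big\{\mathrm{tr}H-x^TH\Omega^{-1}x\big\}+\big\{\log\det(I+H)-\mathrm{tr}H-\tfrac12x^TH\Omega^{-1}Hx\big\}.$$
Call the first bracket $\psi_H(x)$. It is linear in $H$ and centered, with $L^p$ norm $O(\|H\|_F)$ under $N(0,\Omega)$.

Suppose $\|H\|_F\le c_0$, a small absolute constant. Then the second bracket has $L^p$ norm $O(\|H\|_F^2)$, and $\|\ell_H\|_4\le C$ by the moment generating function of a Gaussian quadratic form. The inequality $|e^x-1-x|\le x^2\max(1,e^x)$ gives
$$\|\ell_H-1-\psi_H\|_2\le C\|H\|_F^2 .$$

The event $\|H\|_F\le c_0$ fails with probability at most $2de^{-cn/d}$. This is smaller than any power of $m$, since $n/d\ge m^{1/6}$. Conditionally on the event, $\|EH\|_F\le C\sqrt d/n$ and $E\|H\|_F^2\le Cd/n$. Averaging over $H$ therefore gives $\|E\ell_H-1\|_2\le Cd/n$, so the relative entropy per block is at most $Cd^2/n^2$. Sum over the $m/d$ blocks, apply Pinsker's inequality and average over $(R,B)$. ∎

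We use Le Cam's method in the following form. Suppose two priors have levels differing by $D$, and their marginal laws of $t$ are within $1/4$ in total variation. Suppose each gives probability at least $7/8$ to admissible parameters whose target lies within $D/4$ of its level. The test that picks the level nearer to an estimate has error probabilities summing to at least $3/4$. Hence the minimax risk is at least $D/16$.

### A.4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The matrix $A=UZ+\sqrt{1-U^2}J$ satisfies $A^2=I$, so both covariances are positive semidefinite. Fix $x=(x',x'')$. Then $x'^TOx''$ has the law of $\|x'\|\|x''\|U'$, where $U'$ is a coordinate of a uniform unit vector in $\mathbb R^k$, independent of $U$. Thus
$$x^TAx\overset d=(\|x'\|^2-\|x''\|^2)\,U+2\|x'\|\|x''\|\sqrt{1-U^2}\,U'.$$
The pair $(U,\sqrt{1-U^2}\,U')$ consists of two coordinates of a uniform unit vector in $\mathbb R^{k+1}$, so it is rotation invariant. The coefficient vector has length $\|x\|^2$. Hence $x^TAx\overset d=\|x\|^2U$, and the characteristic functions $E\exp(-x^T\Omega_ix/2)$ agree. ∎

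*Proof of Theorem 2.* The upper bound follows from Theorem 1 if $n\le m/\sqrt q$, and from a constant estimator otherwise. Let $G=\min\{1,\gamma(n/m)^2\}$. It suffices to prove that $\mathcal R\ge c\sqrt m/n$, and that $\mathcal R\ge cG$ when $G\ge\sqrt m/n$.

*Step 1: the term $\sqrt m/n$.* Take $R=I$, $B=h^2I$ and $d=4$, with levels $0$ and $c_1\sqrt m/n$. The two laws of $\zeta$ are $N(0,I)$ and $N(0,(1+c_1/\sqrt m)I)$, which are within $Cc_1$ by (12). Under both priors, $t^0$ is the same randomization of $\zeta$. By Lemma 5, the laws of $t$ are within $C\sqrt{c_1}$. For small $c_1$, Lemma 4 and Le Cam's method give the bound. The same argument works in the Gaussian version.

*Step 2: two priors for the term $G$.* Let $h^2\le1/8$ be a small constant, and put $\theta=nh^2/m$, $d=q$ and $k=q/2$. Let $\tau=\min\{1,(12\log m/q)^{1/2}\}$. The spherical cap bound $P(|U|>x)\le2e^{-(k+1)x^2/2}$ gives $P(|U|>\tau)\le2m^{-3}$.

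From now on, condition $U$ on $|U|\le\tau$. Then $EU=0$, and $\bar c=E\sqrt{1-U^2}\ge1-1/(k+1)\ge2/3$. Set
$$r=\frac{h^2\sqrt G}{200},\qquad\theta_1=\frac\theta{1+r^2},\qquad\epsilon=\frac{r(1+2\theta_1)}{\bar c}.$$
We have $\epsilon\le2r$. Since $\tau^2\gamma\le12$, we also have $\epsilon\tau\le\theta/25$.

The first prior has $R_\circ=I$ and $B_\circ=(m/n)(\theta+\epsilon U)I$. It has level $h^2$ and block covariance $\Omega_0$.

The second prior has
$$R_\circ=I+rJ,\qquad B_\circ=\frac mn\,R_\circ^{-1}(\Omega_1-R_\circ)R_\circ^{-1},$$
and so has block covariance $\Omega_1$. We check that it is a block prior. The matrix $R_\circ$ has unit diagonal and eigenvalues $1\pm r$. Moreover,
$$\Omega_1-R_\circ-\theta I=\epsilon UZ+\big\{\epsilon(\sqrt{1-U^2}-\bar c)+2\theta_1r\big\}J$$
has operator norm at most $\epsilon\tau+\epsilon\tau^2+2\theta r\le\theta/10$. Thus $0\preceq B_\circ\preceq2h_1^2I$, where $h_1^2=h^2/(1+r^2)$. Since $J^2=I$,
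$$E(\Omega_1\mid R_\circ)=(1+\theta)I+r(1+2\theta_1)J=R_\circ+\theta_1R_\circ^2 .$$
Hence $E(B_\circ\mid R_\circ)=h_1^2I$. The two levels differ by $D=h^2r^2/(1+r^2)\ge ch^6G$.

*Step 3: conclusion.* By Proposition 1, the two block laws are within $4m^{-3}$, so the laws of $\zeta$ are within $o(1)$. The assumption $G\ge\sqrt m/n$ implies $n\ge m^{5/6}q^{-1/3}$, and hence $\sqrt{mq}/n\le m^{-1/18}$. By Lemma 5, the laws of $t$ are within $Ch+o(1)$.

The same assumption implies $G\ge(\gamma/m)^{1/3}$, and this is of larger order than $\sqrt{q/m}$ because $q\le m^{1/3}$. By Lemma 4, each prior lies in $\mathcal P$, with $h_b^2$ within $D/4$ of its level, with probability $1-Ch^2-o(1)$. Fix $h$ small enough and apply Le Cam's method. ∎

### A.5 Proof of Theorem 3

The lower bound uses moment-matching priors, as in [3]. The next lemma is a form of the Cauchy identity for symmetric functions [9, Ch. VI]. Define polynomials $c_{jl}$ in $A,A'\in\mathbb R^2$ by
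$$\prod_{i=1}^2(1+A_iw+A_i'v)^{-1/2}=\sum_{j,l\ge0}c_{jl}(A,A')\,w^jv^l,\tag{13}$$
and put $p_{jl}(\xi)=c_{jl}\{(\xi_1,\xi_2),(\xi_1^2,\xi_2^2)\}$.

**Lemma 6.** *The polynomials $p_{jl}$ are linearly independent.*

*Proof.* The polynomial $p_{jl}$ is homogeneous of degree $j+2l$, so we may fix this degree. Substitute $w=-(y_1+y_2)$ and $v=y_1y_2$. With $\pi_k$ the $k$th power sum,
$$\sum_{j,l}p_{jl}(\xi)w^jv^l=\prod_{i,i'}(1-\xi_iy_{i'})^{-1/2}=\exp\sum_{k\ge1}\frac{\pi_k(\xi)\pi_k(y)}{2k}.$$
In the fixed degree, the right side is $\sum_\lambda c_\lambda\pi_\lambda(\xi)\pi_\lambda(y)$, where the $\pi_\lambda$ are products of power sums and every $c_\lambda>0$. These products span the symmetric polynomials of that degree. The coefficient matrix of this kernel in any basis is therefore positive definite. The monomials $w^jv^l$ of that degree form a basis, so their coefficients $p_{jl}$ form one too. ∎

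*Step 1: upper bound.* Clip $\hat h^2$ to $[0,1]$. We may assume $n\le m/\sqrt q$, as the bound is otherwise trivial. For $l\le3$, the quadratic form $\beta^TR^l\beta-h^2\mu_l$ is centered with $L^4$ norm $O(m^{-1/2})$. The average in (b), computed for $\beta$, has bounded mean and variance $O(1/m)$. So, for a large constant in place of $L$, Assumption 1 and $|V-1|\le1/2$ hold outside an event of probability $O\{1/m+(n/m)^2\}$. On the good event, $|h_b^2-h^2|\le2|V-1|$. Apply Theorem 1 conditionally on $\beta$.

*Step 2: a family of blocks.* The term $\sqrt m/n$ was obtained in A.4, so assume $n\ge m^{5/6}$. Fix a small constant $h^2\le1/16$, and put $\theta=nh^2/m$ and $\epsilon=m^{-\eta/2}$. For $\xi\in[0,1]^2$, let $\lambda_i=\epsilon\xi_i$ and
$$R_\circ=\begin{pmatrix}I_2&N\\N^T&I_2\end{pmatrix},\qquad N=O_1\,\mathrm{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2})\,O_2^T,$$
where $O_1,O_2$ are independent and uniform on $O(2)$. For $\kappa\in[0,1]$, let
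$$\theta_\kappa=\theta+\delta,\qquad\delta=\kappa\epsilon^2\theta^3 .$$
At level $m\theta_\kappa/n$, a block $(\zeta',\zeta'')$ has covariance $R_\circ+\theta_\kappa R_\circ^2$. Averaged over $O_1,O_2$, its law is invariant under separate rotations of the two halves. It is therefore a fixed randomization of the pair $(\|\zeta'\|^2/2,\|\zeta''\|^2/2)$.

Undoing the rotations leaves two independent pairs of variables. Pair $i$ has variances $e_i=1+\theta_\kappa(1+\lambda_i)$ and covariance $\sqrt{\lambda_i}(1+2\theta_\kappa)$. The Laplace transform of the half squared norms at $(x_1,x_2)$ is thus $\Phi_{\kappa,\xi}=(P_1P_2)^{-1/2}$, where
$$P_i=(1+e_ix_1)(1+e_ix_2)-\lambda_i(1+2\theta_\kappa)^2x_1x_2 .$$
Introduce the following functions of $(x_1,x_2)$, which do not depend on $\kappa$ or $\xi$:
$$P_0=\prod_{i=1}^2\{1+(1+\theta)x_i\},\qquad f_i=\frac{x_i}{1+(1+\theta)x_i},$$
$$w=\theta(f_1+f_2)-(1+2\theta)^2f_1f_2,\qquad v=\theta^2f_1f_2 .$$
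Direct substitution gives $P_i=P_0(1+A_iw+A_i'v)$, with
$$A_i=\lambda_i+\frac\delta\theta(1+\lambda_i),\qquad A_i'=A_i^2+\frac{A_i(1+2\theta)^2-\lambda_i(1+2\theta_\kappa)^2}{\theta^2}.$$
The last numerator is $O(\delta/\theta)=O(\kappa\epsilon^2\theta^2)$. This is where the scale $\theta^3$ of $\delta$ is used. Uniformly in $\theta$, $\epsilon$ and $\xi$,
$$A_i/\epsilon=\xi_i+O(\kappa),\qquad A_i'/\epsilon^2=\xi_i^2+O(\kappa).\tag{14}$$

*Step 3: expansion in total variation.* Laplace transforms of finite signed measures on $[0,\infty)^2$ form a Banach algebra under the total variation norm of the measure. The function $\{1+(1+\theta)x_i\}^{-1}$ is the transform of a probability law, and $f_i$ is one minus this function, divided by $1+\theta$. So $P_0^{-1}$, $w$ and $v$ have bounded norms. For small $\epsilon$, the binomial series in (13) converges geometrically in this algebra. For any fixed integer $k_0$,
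$$\Phi_{\kappa,\xi}=P_0^{-1}\sum_{j+2l<k_0}c_{jl}(A/\epsilon,A'/\epsilon^2)\,\epsilon^{j+2l}w^jv^l+O(\epsilon^{k_0})\tag{15}$$
in norm, uniformly in $\kappa$ and $\xi$. Choose $k_0\ge4/\eta$, so that $\epsilon^{k_0}\le m^{-2}$.

*Step 4: matching the coefficients.* The first prior has $\kappa>0$ and $\xi$ uniform on $[0,1]^2$. The second has $\kappa=0$ and gives $\xi$ the density $1+\phi$. We take $\phi$ in the span of $\{p_{jl}:j+2l<k_0\}$ and require, for each of these indices,
$$\int\phi\,p_{jl}\,d\xi=\int\big\{c_{jl}(A/\epsilon,A'/\epsilon^2)-p_{jl}\big\}\,d\xi ,$$
where $A$ and $A'$ are those of the first prior. By (14), the right sides are $O(\kappa)$. By Lemma 6, the Gram matrix is invertible, and it depends only on $k_0$. So a solution exists with $\sup|\phi|\le C\kappa$. The equation for $j=l=0$ gives $\int\phi=0$. For a small constant $\kappa$ depending only on $k_0$, the function $1+\phi$ is a probability density.

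By (15), the two block laws are within $Cm^{-2}$ in total variation, so the laws of $\zeta$ are within $C/m$. By Lemma 5 with $d=4$, the laws of $t$ are within $Ch+o(1)$, which is below $1/4$ for small $h$. In model (5) the target is the level itself, and the two levels differ by
$$\frac mn\,\delta=\kappa h^6\,m^{-\eta}\Big(\frac nm\Big)^2 .$$
Le Cam's method completes the proof. ∎
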